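\documentclass[letterpaper,draftclsnofoot,onecolumn,11pt]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\gE}{\gamma_{\mathrm{E}}}

\begin{document}

\title{On the Throughput of Channels that Wear Out Gradually}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the asymptotic throughput of a binary-input channel whose noise and risk of failure both depend on the damage done by the ones sent so far. The channel survives at most $S$ units of damage and is used for $N$ slots, with $N$ at most polynomial in $S$. We assume a finite output alphabet, positive transition probabilities that vary smoothly with wear, and an output under input zero that has positive Fisher information about the wear. Matching achievability and converse bounds show that the throughput has two additive parts. One comes from the memoryless channel at the current level of wear. The other comes from a white Gaussian noise channel whose signal is the damage count itself, and it produces a transition at $N\asymp S^3$. For $S\ll N\ll S^3$, capacity per unit cost gives the leading term. If also $N\ge S^{9/4+\epsilon}$, the next term is $\kappa(L^2N)^{1/3}$, where $L$ is a weighted Fisher length and $\kappa\in[0.72,1.08]$ is universal. For $N\gg S^3$, the throughput is of order $S\ln(N/S^3)$ and is found in closed form up to $o(S)$. Given enough time, a channel that degrades therefore carries more information than one that stays fresh until it fails. Damage feedback changes neither term of the expansion below the transition, but can gain order $S$ above it.
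\end{abstract}

\section{Introduction}
Reliability theory distinguishes the failure of a device from the degradation that precedes it. A light source dims before it burns out, and a memory cell becomes noisy before it becomes unusable. In the channels that die of Varshney, Mitter, and Goyal \cite{VMG}, and in the channels that wear out of Wu, Varshney, and Tan \cite{WVT}, only failure is modeled. In the latter, each transmitted one may cause a unit of damage, and the channel is as good as new until the damage exceeds a threshold. That paper closes by asking for a treatment of channels in which damage raises both the noise and the probability of failure. Here we find the throughput of such channels as the damage scale $S$ grows.

For example, take a binary symmetric channel (BSC) whose crossover probability rises from $0.11$ to $0.5$ over $S$ units of damage. Zeros are free, so it is natural to guess that a patient transmitter earns the capacity per unit cost \cite{Verdu} of the current channel for each one that it sends. Degradation would then be a pure loss.

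This guess misses a second way to signal. The damage count is a running sum controlled by the transmitter, and the receiver can measure it at no cost by listening while zeros are sent. One unit of damage moves the output law by about $1/S$, so it takes about $S^2$ slots to detect. With $N\asymp S^3$ slots, the timing of each unit of damage carries as much information, in order of magnitude, as the symbols that caused it.

Our main result, Theorem~\ref{thm:main}, shows that the two ways of signaling add and that nothing else contributes. It is a single variational formula, valid for all horizons polynomial in $S$ and for any law of the failure threshold, under the smoothness and positivity assumptions of Section~\ref{sec:model}. The converse covers arbitrary codes. The contribution of wear depends on the transition probabilities only through a Fisher information, and is given by the capacity of a Gaussian \emph{staircase channel}. We have no closed form for this capacity, but Theorem~\ref{thm:F} gives its asymptotics at both ends. Table~\ref{tab:regimes} lists the resulting regimes.

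\begin{table}[h]
\centering
\caption{Throughput When Wear Is Visible (Notation and Ranges in Corollary~\ref{cor:regimes})}
\label{tab:regimes}
\begin{tabular}{|c|c|c|}
\hline
{\bf horizon} & {\bf leading term} & {\bf main carrier}\\ \hline
$S\ll N\ll S^3$ & $S\bar D$ & symbols\\ \hline
$N\sim\alpha S^3$ & $S(\bar D+\Psi_\gamma(\alpha))$ & symbols and wear\\ \hline
$N\gg S^3$ & $S\bar R\ln(N/S^3)$ & wear\\ \hline
\end{tabular}
\end{table}

The closest precedent is the channel that heats up, in which signal-dependent noise increases the capacity per unit cost by a constant factor \cite{KLS}. Heat dissipates whereas damage persists, and the gain found here is unbounded. Degradation has been treated as an impairment to be managed in flash memory \cite{CWW}, status updating \cite{SSP}, and remote estimation \cite{LSSP}. Deliberate wear has been used in experiments to hide data \cite{Wang}, and signaling through timing is classical \cite{AV}. The exponent $1/3$ is familiar from the prediction of monotone sequences \cite{KKM}. We know of no earlier coding theorem for the model considered here.

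Section~\ref{sec:model} defines the model. Section~\ref{sec:results} states the throughput formula and derives its consequences. Sections~\ref{sec:ach} and~\ref{sec:conv} prove achievability and the converse, and the latter also treats damage feedback. Section~\ref{sec:num} evaluates the example above, and Section~\ref{sec:con} concludes.

\section{Channel Failure Model}\label{sec:model}
The input alphabet is $\{0,1\}$, and a transmitted one is called a \emph{pulse}. Each pulse independently causes one unit of damage with probability $\gamma\in(0,1]$. The \emph{wear level} in a slot is $\theta=d/S$, where $d$ is the damage caused in earlier slots. An independent threshold $\Xi\in[0,1]$ has reliability function
\[
R(\theta)=\Pr[\Xi\ge\theta],\qquad \bar R=\int_0^1R(\theta)\dd\theta>0 .
\]
While $\theta\le\Xi$, input $x$ produces an output in a finite set $\cY$ with law $P_{x,\theta}$. Once $\theta>\Xi$, the output is an erasure symbol. Outputs are conditionally independent given the inputs, the damage, and $\Xi$. Neither terminal is told the damage or the threshold.

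We assume that each $P_{x,\theta}(y)$ is positive and twice continuously differentiable in $\theta\in[0,1]$. Put
\[
D(\theta)=D(P_{1,\theta}\|P_{0,\theta}),\qquad
J(\theta)=\sum_{y\in\cY}\frac{(\partial_\theta P_{0,\theta}(y))^2}{P_{0,\theta}(y)} .
\]
We also assume that either $J>0$ on all of $[0,1]$, in which case wear is called \emph{visible}, or $J\equiv0$. The model of \cite{WVT} corresponds to $\Xi=1$ and $P_{x,\theta}$ independent of $\theta$.

Let $P_{p,\theta}=pP_{1,\theta}+(1-p)P_{0,\theta}$. The mutual information of one slot with a Bernoulli($p$) input is
\begin{equation}\label{eq:Ip}
I_\theta(p)=pD(\theta)-D(P_{p,\theta}\|P_{0,\theta})=pD(\theta)-O(p^2).
\end{equation}

Two measures of performance over $N$ slots are considered.
\begin{itemize}
\item An encoder maps a finite string of fair bits, of any length, to $X^N$, and a decoder estimates the string from $Y^N$. Let $\Lambda$ be the number of bits that it gets right before its first mistake. The \emph{throughput} $V^*(S,N)$ is the supremum of $\E[\Lambda]\ln2$ over all encoders and decoders.
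\item The \emph{capacity per device} is $C(S,N)=\max I(X^N;Y^N)$. It is the Shannon capacity for coding across many independent copies of the channel.
\end{itemize}
Throughout, $S\to\infty$ and $N\le S^{K_0}$ for a fixed $K_0$. Implied constants, and constants written $K$, may depend on $K_0$, $\gamma$, and the family $P_{x,\theta}$. The binary entropy function is $h$, and $\gE$ is Euler's constant.

\section{Wear as a Channel}\label{sec:results}
\subsection{The Throughput Formula}
\begin{definition}
The input of the \emph{staircase channel} is a list of $m$ pulse times in $[0,T]$, with repetitions allowed. Each pulse independently becomes a step with probability $\gamma$, and $Z(t)$ is the number of steps up to time $t$. The output is
\[
Y(t)=\int_0^tZ(s)\dd s+B(t),\qquad 0\le t\le T,
\]
where $B$ is a standard Brownian motion. The supremum of the input--output mutual information is $c_\gamma(T,m)$, and
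\[
F_\gamma(a)=\lim_{m\to\infty}\frac{c_\gamma(a\gamma m,m)}{\gamma m}.
\]
\end{definition}
Thus $F_\gamma(a)$ is the capacity per step when the mean time per step is $a$. By lower semicontinuity of mutual information, finitely supported input laws suffice for the supremum.

\begin{lemma}\label{lem:stair}
\begin{enumerate}
\item[(a)] $c_\gamma(T,m)\le\frac32(Tm^2/e)^{1/3}$.
\item[(b)] The limit $F_\gamma$ exists and is finite, nondecreasing, and concave, with $F_\gamma(0)=0$. Moreover, $c_\gamma(T,m)\le\gamma mF_\gamma(\frac{T}{\gamma m})+\ln(m+1)$.
\item[(c)] The least concave majorant of $T\mapsto c_\gamma(T,m)$ satisfies $\hat c_\gamma(T,m)\ge\gamma mF_\gamma(\frac{T}{\gamma m})-K\ln(2+m+T)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:stair}.
\end{IEEEproof}

Suppose that the transmitter spends $a\ge1/\gamma$ slots per unit of damage at wear level $\theta$. Define
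\begin{equation}\label{eq:phi}
\varphi(\theta,a)=a\,I_\theta\!\left(\frac1{\gamma a}\right)+F_\gamma\!\left(\frac{J(\theta)\,a}{S^2}\right)
\end{equation}
and
\begin{equation}\label{eq:Phi}
\Phi(S,N)=\sup\left\{S\int_0^{\bar\theta}R(\theta)\,\varphi(\theta,a(\theta))\dd\theta\;:\;
0\le\bar\theta\le1,\ a(\cdot)\ge\frac1\gamma,\ S\int_0^{\bar\theta}a(\theta)\dd\theta\le N\right\}.
\end{equation}

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, uniformly over $1\le N\le S^{K_0}$,
\begin{align}
C(S,N)&=\Phi(S,N)+O(S^{1/2}\ln^2S),\\
V^*(S,N)&=\Phi(S,N)+O(S^{3/4}\ln^2S).
\end{align}
The second expression is attained by a sequence of constant composition block codes.
\end{theorem}

The proof occupies Sections~\ref{sec:ach} and~\ref{sec:conv}. To evaluate the formula we need the behavior of $F_\gamma$.

\begin{theorem}\label{thm:F}
\begin{enumerate}
\item[(a)] There is a constant $\kappa$, independent of $\gamma$, such that $F_\gamma(a)\le F_1(a)\le\kappa a^{1/3}$ for all $a$, and $F_\gamma(a)/a^{1/3}\to\kappa$ as $a\to0$. It satisfies
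\[
0.72<\tfrac3e\,(2e^{\gE})^{-1/3}\le\kappa\le\tfrac32e^{-1/3}<1.08 .
\]
\item[(b)] Let $\beta_\gamma=\ln2+\gE+h(\gamma)/\gamma$. Then $F_\gamma(a)\ge\ln a-\beta_\gamma$ for all $a>0$, and the difference tends to zero as $a\to\infty$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:F}.
\end{IEEEproof}

The function $\varphi$ is concave in $a$. Since $I_\theta(p)/p$ is bounded and uniformly Lipschitz in $\theta$, Theorem~\ref{thm:F} and the concavity of $F_\gamma$ give
\begin{equation}\label{eq:reg}
0\le\varphi(\theta,a)\le K\ln(2+a),\qquad
|\varphi(\theta,a)-\varphi(\theta',a)|\le K|\theta-\theta'|\ln(2+a).
\end{equation}

\subsection{The Transition at $N\asymp S^3$}
With all integrals taken over $\theta\in[0,1]$, let
\[
\bar D=\frac1\gamma\int RD,\qquad L=\int R^{3/2}J^{1/2},\qquad
\Psi_\gamma(\alpha)=\sup_{a(\cdot)\ge0,\ \int a\le\alpha}\int R\,F_\gamma(Ja).
\]
When $\Xi=1$, $L$ is the Fisher--Rao length of the curve $\theta\mapsto P_{0,\theta}$.

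\begin{corollary}\label{cor:regimes}
Suppose that wear is visible and $N\le S^{K_0}$. Fix $\epsilon>0$.
\begin{enumerate}
\item[(a)] If $N/S\to\infty$ and $N/S^3\to0$, then $V^*=S\bar D+o(S)$. If also $N\ge S^{9/4+\epsilon}$, then
\begin{equation}\label{eq:cube}
V^*=S\bar D+(\kappa+o(1))(L^2N)^{1/3}.
\end{equation}
\item[(b)] If $N/S^3\to\alpha\in(0,\infty)$, then $V^*/S\to\bar D+\Psi_\gamma(\alpha)>\bar D$.
\item[(c)] If $N/S^3\to\infty$, then
\begin{equation}\label{eq:log}
\frac{V^*}S=\bar R\ln\frac N{S^3}+\bar D+\int R\ln\frac{JR}{\bar R}-\bar R\beta_\gamma+o(1).
\end{equation}
\end{enumerate}
The same statements hold for $C$, for which \eqref{eq:cube} needs only $N\ge S^{3/2+\epsilon}$.
\end{corollary}
\begin{IEEEproof}
Put $\alpha=N/S^3$. By Theorem~\ref{thm:F}(a) and H\"older's inequality, $\Psi_\gamma(\alpha)\le\kappa(L^2\alpha)^{1/3}$. The choice $a=\alpha R^{3/2}J^{1/2}/L$ shows that this is asymptotically tight as $\alpha\to0$. The function $\Psi_\gamma$ is nondecreasing and concave, and hence positive and continuous on $(0,\infty)$.

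By \eqref{eq:Ip}, $\Phi\le S\bar D+S\Psi_\gamma(\alpha)$. A constant $a$ gives $\Phi\ge S\bar D-O(S^2/N)$ when $N\ge S/\gamma$. This proves the first claim in (a).

Now let $N\ge S^{3/2}$ and $\eta=S^{3/2}/N$. If $a$ is feasible for $\Psi_\gamma(\alpha)$, then $\sqrt S+(1-\eta)S^2a$ is feasible in \eqref{eq:Phi}. With this choice the first term of \eqref{eq:phi} loses $O(\sqrt S)$ in total, by \eqref{eq:Ip}. The second loses at most $\eta S\Psi_\gamma(\alpha)=O(\sqrt S)$, by concavity. Hence
\begin{equation}\label{eq:long}
\Phi=S\bar D+S\Psi_\gamma(N/S^3)+O(\sqrt S),
\end{equation}
and Theorem~\ref{thm:main} yields \eqref{eq:cube} and (b).

For (c), take $a=\alpha R/\bar R$ and apply Theorem~\ref{thm:F}(b) to obtain the lower bound. For the upper bound, given $\eta>0$ there is an $x_0$ with $F_\gamma(x)\le\ln(x+x_0)-\beta_\gamma+\eta$ for all $x\ge0$. Jensen's inequality gives $\int R\ln(a+x_0/J)\le\int R\ln[(\alpha+\int x_0/J)R/\bar R]$. Let $\alpha\to\infty$ and then $\eta\to0$.
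\end{IEEEproof}

\subsection{The Capacity of a Frame}
Both bounds in Theorem~\ref{thm:main} rest on one estimate. A \emph{frame} is a run of $n$ slots containing exactly $m$ pulses. For an initial damage $d\le S-m$, let $I^{(d)}(X;Y)$ be the mutual information between the input and output of a frame when failure is disabled. Put
\[
g_\theta(n)=nI_\theta(m/n)+c_\gamma\big(J(\theta)n/S^2,m\big).
\]

\begin{lemma}\label{lem:frame}
Let $1\le m\le\sqrt S$ and $m\le n\le S^{K_0}$.
\begin{enumerate}
\item[(a)] Every law on words of weight $m$ satisfies $I^{(d)}(X;Y)\le g_{d/S}(n)+O(\ln S)$.
\item[(b)] For each $\theta^*\in[0,1]$ there is one such law that satisfies, for all $d\le S-m$,
\[
I^{(d)}(X;Y)\ge g_{\theta^*}(n)-O\big((1+m|d/S-\theta^*|)\ln S\big).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:frame}.
\end{IEEEproof}

The next two sections share the following notation. Attach the damage variables to the pulses in their order of transmission, and let $d_i$ be the sum of the first $im$ of them. The sequence $(d_i)$ is independent of $(X^N,\Xi)$. Let
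\[
\theta_i=i\gamma m/S,\qquad r=\lceil2S/(\gamma m)\rceil,\qquad \zeta=K\sqrt{(\ln S)/S}.
\]
For $K$ large enough, Hoeffding's inequality \cite{Hoeffding} shows that the event
\[
\cE=\{|d_i/S-\theta_i|\le\zeta\text{ for all }i\le r\}
\]
has probability at least $1-S^{-3}$. Note that $m/S\le\zeta$.

\section{Achievability Bound}\label{sec:ach}
\subsection{Choosing the Frame Lengths}
Fix $m\le\sqrt S$ and a feasible pair $(\bar\theta,a)$ in \eqref{eq:Phi}. We use one frame for each $i\ge1$ with $\theta_i\le\min\{\bar\theta,1-2\zeta\}$. The uncovered part of $[0,\bar\theta]$ has length at most $3\zeta$. By \eqref{eq:reg} and Jensen's inequality, it contributes $O(\zeta S\ln S)$ to the objective.

Let $\bar n_i=S\int_{\theta_{i-1}}^{\theta_i}a\ge m$. By \eqref{eq:reg} and concavity, the interval $[\theta_{i-1},\theta_i]$ contributes at most
\[
R(\theta_{i-1})\,\gamma m\,\varphi\big(\theta_{i-1},\bar n_i/(\gamma m)\big)+O(\ln S).
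\]
We claim that there is a random integer $n_i\ge m$, taking at most two values, such that
\begin{equation}\label{eq:twopoint}
\E n_i\le\bar n_i,\qquad \E g_{\theta_{i-1}}(n_i)\ge\gamma m\,\varphi\big(\theta_{i-1},\bar n_i/(\gamma m)\big)-O(\ln S).
\end{equation}
Write $J=J(\theta_{i-1})$ and $f(n)=\gamma mF_\gamma(Jn/(\gamma mS^2))$. This function is subadditive, and $f(2S)=O(1)$ by Theorem~\ref{thm:F}(a). If $J=0$ or $\bar n_i<2S$, then $n_i=\lfloor\bar n_i\rfloor$ works, because $nI_\theta(m/n)$ is Lipschitz in $n$. Otherwise, Lemma~\ref{lem:stair}(c) provides a two-valued $T$ with mean $J(\bar n_i-S)/S^2$ and
\[
\E c_\gamma(T,m)\ge f(\bar n_i-S)-O(\ln S)\ge f(\bar n_i)-O(\ln S).
\]
Take $n_i=S+\lfloor TS^2/J\rfloor$. Since $n_i\ge m^2$, \eqref{eq:Ip} completes the proof of \eqref{eq:twopoint}.

Now keep the two values of each $n_i$ and choose their probabilities to maximize $\sum_iR(\theta_{i-1})\E g_{\theta_{i-1}}(n_i)$ subject to $\sum_i\E n_i\le N$. This linear program has a solution in which at most one $n_i$ is random. Replacing that one by its smaller value costs $O(m\ln S)$, by Lemma~\ref{lem:stair}(b), \eqref{eq:reg}, and Jensen's inequality. Starting from a nearly optimal $(\bar\theta,a)$, we obtain deterministic lengths with $\sum_in_i\le N$ and
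\begin{equation}\label{eq:plan}
\sum_iR(\theta_{i-1})g_i\ge\Phi-O\big((S/m+\zeta S)\ln S\big),\qquad g_i=g_{\theta_{i-1}}(n_i)=O(m\ln S).
\end{equation}
Because $R$ is monotone, a telescoping sum shows that for $s\ge m/S$,
\begin{equation}\label{eq:shift}
\sum_i[R(\theta_{i-1})-R(\theta_{i-1}+s)]\,g_i=O(sS\ln S).
\end{equation}

Draw the frame inputs $X^{(i)}$ independently from the laws of Lemma~\ref{lem:frame}(b) with $\theta^*=\theta_{i-1}$, and fill any remaining slots with zeros. Whenever $|d/S-\theta_{i-1}|\le\zeta$,
\begin{equation}\label{eq:framemi}
I^{(d)}(X^{(i)};Y^{(i)})\ge g_i-O((1+m\zeta)\ln S).
\end{equation}

\subsection{Coding Across Devices}
Take $m=\lfloor\sqrt S\rfloor$. Telling the receiver $\lfloor S\Xi\rfloor$ and all the $d_i$ increases the mutual information by at most their entropy, which is $O(r\ln S)$. With this side information, independence of the inputs makes the mutual information at least the sum of the frame informations. Frame $i$ is unaffected by failure and satisfies \eqref{eq:framemi} if $|d_{i-1}/S-\theta_{i-1}|\le\zeta$ and $\Xi\ge\theta_{i-1}+2\zeta$. By \eqref{eq:plan} and \eqref{eq:shift}, $C\ge\Phi-O(\sqrt S\ln^2S)$.

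\subsection{Coding for a Single Device}
Take $m=\lfloor S^{1/4}\rfloor$ and group the frames into $O(S^{1/4})$ consecutive blocks of at most $b=\lfloor\sqrt S\rfloor$ frames. Assign the message bits to the blocks in order. A block has $M$ codewords, where $M$ is the largest power of two with
\[
\ln M\le\sum_{i\text{ in the block}}g_i-\sqrt S\ln^2S.
\]
If there is no such power, then $M=1$ and nothing is decoded. Draw the codewords independently from the product of the frame laws. They all have the same weight.

First disable failure, and cap the wear level at $1$. Let $\imath_{i,d}$ be the information density of frame $i$ at initial damage $d$. The decoder does not know the damage, so it looks for the unique codeword with
\[
\sum_{i\text{ in the block}}\ \max_{0\le d\le S}\imath_{i,d}(x^{(i)};y^{(i)})\ge\ln M+(b+3)\ln(S+1).
\]
For a wrong codeword, a fixed output, and fixed choices of $d$, the exponential of the sum of densities has mean one. By Markov's inequality and a union bound, some wrong codeword passes with probability at most $S^{-3}$.

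For the transmitted codeword, use the true values $d_{i-1}$. Given the past, the term $\imath=\imath_{i,d_{i-1}}(X^{(i)};Y^{(i)})$ has mean $I^{(d_{i-1})}(X^{(i)};Y^{(i)})$. As $X^{(i)}$ takes at most $(N+1)^m$ values, the conditional probability that $|\imath|>m\ln(N+1)+t$ is at most $2e^{-t}$. Truncate each term at $Km\ln S$ and apply Azuma's inequality. Together with \eqref{eq:framemi} and $\cE$, this shows that with probability $1-O(S^{-3})$ the sum is at least
\[
\sum_ig_i-O(b\ln S)-O(m\sqrt b\ln^{3/2}S)=\sum_ig_i-O(\sqrt S\ln^{3/2}S).
\]
For large $S$ this exceeds the threshold. Hence some choice of codebooks decodes every block correctly with probability $1-O(S^{-2})$.

With failure restored, every block that ends before failure is decoded as before. On $\cE$, this includes the block containing frame $i$ whenever $\Xi\ge\theta_{i-1}+bm/S+\zeta$. Since $bm/S\le S^{-1/4}$, \eqref{eq:plan} and \eqref{eq:shift} give $V^*\ge\Phi-O(S^{3/4}\ln^2S)$.

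\section{Converse Bound}\label{sec:conv}
\subsection{Upper Bound for Arbitrary Codes}
The output and $\Lambda$ together determine the first $\Lambda$ message bits. Therefore
\[
\E[\Lambda]\ln2\le I(X^N;Y^N)+H(\Lambda)\le C+1+\ln(1+\E\Lambda).
\]
Since $C\le N\ln2$, this gives $V^*\le C+O(\ln S)$, and it remains to bound $C$.

Take $m=\lfloor\sqrt S\rfloor$ and any input law. Cut the input after every $m$th pulse, making at most $r$ cuts. This produces $r'\le r$ frames and a remainder. The list $\tau$ of cuts has entropy at most $r\ln(N+1)$, so
\[
I(X^N;Y^N)\le r\ln(N+1)+I(X^N;Y^N,d_1,\dots,d_{r'}\mid\tau,\Xi).
\]
Expand the last term by the chain rule in time order. Each $d_i$ contributes at most $\ln(m+1)$. Given $d_{i-1}$ and $\Xi$, the output of frame $i$ depends on the input and the past only through the input of that frame. If the frame has length $n_i$, there are three cases.
\begin{enumerate}
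\item If $d_{i-1}>S\Xi$, it contributes nothing.
\item If $d_{i-1}\le S\Xi-m$, it contributes at most $\gamma m\,\varphi(d_{i-1}/S,n_i/(\gamma m))+O(\ln S)$, by Lemmas~\ref{lem:frame}(a) and~\ref{lem:stair}(b).
\item Otherwise it contributes at most the entropy of its input, which is at most $m\ln(N+1)$. The expected number of such frames is $O(1)$, because each frame adds at least $\gamma m/2$ to the damage with probability at least $1/2$.
\end{enumerate}
If $r'<r$, the remainder has fewer than $m$ pulses and contributes at most $m\ln(N+1)$. If $r'=r$, it contributes only when $d_r\le S$, which has probability $e^{-\Omega(S)}$. Averaging over $\Xi$ gives
\begin{equation}\label{eq:convsum}
I(X^N;Y^N)\le\E\sum_{i\le r'}\gamma m\,R(d_{i-1}/S)\,\varphi\big(d_{i-1}/S,n_i/(\gamma m)\big)+O(\sqrt S\ln S),
\end{equation}
where terms with $d_{i-1}>S$ are zero.

The sum is always $O(S\ln S)$, so we may restrict attention to $\cE$. On that event the frames with $\theta_i>1$ contribute $O(\zeta S\ln S)$. For the other frames put $a(\theta)=n_i/(\gamma m)$ on $(\theta_{i-1},\theta_i]$. This defines a feasible pair $(\bar\theta,a)$ in \eqref{eq:Phi}. By \eqref{eq:reg}, the sum in \eqref{eq:convsum} is at most
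\[
S\int_0^{\bar\theta}R(\theta-2\zeta)\varphi(\theta,a(\theta))\dd\theta+O(\zeta S\ln S).
\]
Finally, $\int_0^1[R(\theta-2\zeta)-R(\theta)]\dd\theta\le2\zeta$. Thus $C\le\Phi+O(\sqrt S\ln^2S)$, which completes the proof of Theorem~\ref{thm:main}.

\subsection{Damage Count Feedback Can Improve Performance}
Wu, Varshney, and Tan found that damage feedback does not help their constant composition schemes. In the present model its value depends on the horizon. Let $V^*_{\mathrm{fb}}$ be the throughput when the encoder sees the damage count before each slot.

\begin{theorem}\label{thm:fb}
Suppose that wear is visible and $S^2\le N\le S^{K_0}$. Then, up to errors $O(S^{3/4}\ln^2S)$,
\[
S\Psi_1(N/S^3)\le V^*_{\mathrm{fb}}\le S\bar D+S\Psi_1(N/S^3).
\]
\end{theorem}
\begin{IEEEproof}
For the upper bound, regard the pulses and the damage path together as the channel input. This pair is independent of $\Xi$, and the sequence $(d_i)$ has the same law as before. Condition on $\Xi$, $\tau$, and all the $d_i$, at a cost of $O(r\ln S)$ with $m=\lfloor\sqrt S\rfloor$. The frames are then separate channels, and only the second case above changes. Let $k_i=d_i-d_{i-1}$, $\theta=d_{i-1}/S$, and $T=J(\theta)n_i/S^2$. By \eqref{eq:split} and \eqref{eq:gauss} in Appendix~\ref{app:frame}, frame $i$ contributes at most $mD(\theta)+c_1(T,k_i)+O(\ln S)$. By Lemma~\ref{lem:stair}(b),
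\[
c_1(T,k_i)\le\gamma mF_1\big(T/(\gamma m)\big)+O\big((1+|k_i-\gamma m|)\ln S\big).
\]
Since $\E|k_i-\gamma m|\le\sqrt m$, the errors sum to $O(S^{3/4}\ln S)$. The passage from the sum to the integral is unchanged.

For the lower bound, apply the single-device construction to the channel with $\gamma=1$ and $P_{1,\theta}=P_{0,\theta}$. Move every step to the start of its cell (Appendix~\ref{app:frame}), treating a frame shorter than $S$ as one cell. Lemma~\ref{lem:frame}(b) remains valid. Indeed, for this channel $Y=Y^\circ$, so long frames need only \eqref{eq:move} and \eqref{eq:gauss}, while short frames have $g_\theta(n)=O(1)$.

To run this code on the real channel, insert $\lceil\sqrt S\rceil$ slots before each cell, which the receiver discards. In these slots the encoder sends pulses until the required damage, at most $S^{1/4}$, has occurred. All these attempts succeed except with probability $e^{-\Omega(\sqrt S)}$. The inserted slots take a fraction $O(S^{-1/4})$ of the horizon. The claim follows from \eqref{eq:long} and the concavity of $\Psi_1$.
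\end{IEEEproof}

Since $\kappa$ does not depend on $\gamma$, feedback changes neither term of \eqref{eq:cube} in the range $S^{9/4+\epsilon}\le N=o(S^3)$. On the other hand, $\Psi_1(\alpha)-\Psi_\gamma(\alpha)\to\bar Rh(\gamma)/\gamma$ as $\alpha\to\infty$. If $\bar D<\bar Rh(\gamma)/\gamma$, feedback therefore gains order $S$ once $N/S^3$ is a large enough constant.

\section{Numerical Results}\label{sec:num}
We evaluate the large-$S$ formulas with $\gamma=0.5$ and $\Xi=1$. The values come from elementary integrals and are not simulations. The reference channel is the BSC($0.11$) used in \cite{WVT}, which does not degrade. By Theorem~\ref{thm:main}, its throughput per unit of damage is asymptotically at most $D/\gamma\approx3.262$ nats at every polynomial horizon.

Now let the crossover probability be $\varepsilon=0.11+0.39\theta$. At every positive wear level this channel is strictly noisier than the reference. Here $J=0.39^2/(\varepsilon(1-\varepsilon))$, and
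\[
\bar D\approx0.950,\qquad L\approx0.895,\qquad \int\ln J\approx-0.240,\qquad\beta_\gamma\approx2.657 .
\]
For $S\ll N\ll S^3$, degradation thus reduces the throughput from $3.262$ to $0.950$ nats per unit of damage. For $N\sim\alpha S^3$, Theorem~\ref{thm:F}(b) gives
\[
\lim V^*/S\ge\ln\alpha-1.947 .
\]
At $\alpha=200$ this exceeds $3.35$, so the degrading channel has overtaken the reference. By Theorem~\ref{thm:fb}, damage feedback adds at least $0.43$ nats per unit of damage when $\alpha$ is large enough.

\section{Conclusion and Future Work}\label{sec:con}
When wear is visible at the output, it is both a budget and a signal. For smooth binary-input channels with positive transition probabilities and polynomial horizons, the two roles contribute additively. The signal carried by wear affects the first-order throughput once $N$ reaches order $S^3$, and dominates beyond it.

The exact value of $\kappa$ remains open, as does the throughput with damage feedback between the bounds of Theorem~\ref{thm:fb}. We have not shown that \eqref{eq:cube} holds for a single device on the whole range where it holds for $C$. Output feedback and channels that heal are further directions.

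\appendices
\section{Proof of Lemma~\ref{lem:stair}}\label{app:stair}
Input laws are finitely supported here, so each Gaussian channel is finite-dimensional.

\emph{Moving pulses.} Suppose that two inputs $X,X'$ with $m$ pulses are coupled so that corresponding pulses are at most $\Delta$ apart. We claim that
\begin{equation}\label{eq:move}
|I(X;Y)-I(X';Y')|\le2m^2\Delta .
\end{equation}
Let the same pulses become steps in both, so that $\int|Z-Z'|\le m\Delta$. Let $Y_s$ be the output for the signal $Z_s=(1-s)Z+sZ'$. For a vector $v$ observed as $Hv$ plus standard Gaussian noise, the gradient of the mutual information in $H$ is $H$ times the error covariance of the conditional mean \cite{PV}. Applied to $v=(Z,Z')$, this gives
\[
\frac{\mathrm d}{\mathrm ds}I(Z_s;Y_s)=\E\int(Z'-Z)\big(Z_s-\E[Z_s\mid Y_s]\big)\dd t .
\]
As $0\le Z_s\le m$, the derivative is at most $m^2\Delta$ in absolute value. The same holds conditionally on $(X,X')$. Since
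\begin{equation}\label{eq:diff}
I(X;Y)=I(Z;Y)-I(Z;Y\mid X),
\end{equation}
the claim follows.

\emph{Part (a).} We use a dual bound in the style of McKellips \cite{McK}. Without the factor $e^{-j/2}$ below, it is the intrinsic-volume bound of Mourtada \cite{Mourtada}. Let $\cK\subset\mathbb R^n$ be the convex hull of the signals, in orthonormal coordinates, and let $\Pi$ be the projection onto $\cK$. Let $j(y)$ be the dimension of the face whose relative interior contains $\Pi y$. Consider the density
\[
q(y)=W^{-1}(2\pi)^{-n/2}e^{-|y-\Pi y|^2/2-j(y)/2}.
\]
Integrating over each face and its normal cone gives $W=\sum_jV_j(\cK)(2\pi e)^{-j/2}$, where $V_j$ is the $j$th intrinsic volume.

Let $Y=z+G$ with $z\in\cK$ and $G$ standard normal. Since $\langle Y-\Pi Y,z-\Pi Y\rangle\le0$,
\[
|G|^2-|Y-\Pi Y|^2=2\langle G,\Pi Y-z\rangle-|\Pi Y-z|^2\ge\langle G,\Pi Y-z\rangle .
\]
The divergence of $\Pi$ equals $j$ almost everywhere, so the right side has mean $\E j(Y)$ by Gaussian integration by parts. Hence $D(P_{Y|z}\|q)\le\ln W$, and the mutual information is at most $\ln W$.

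Gao and Vitale \cite{GV} proved that the convex hull of $\{\mathbf 1_{[0,t]}:0\le t\le1\}$ in $L^2[0,1]$ has $V_j=\pi^{j/2}/(\Gamma(1+j/2)\,j!)$. The set $\cK$ lies in an isometric copy of this body scaled by $m\sqrt T$. For every $v>0$ we have $\Gamma(1+s)\ge v^se^{-v}$, and so
\[
W\le\sum_{j\ge0}\frac{(Tm^2/2e)^{j/2}}{\Gamma(1+j/2)\,j!}\le\exp\Big(v+\sqrt{Tm^2/(2ev)}\Big).
\]
The choice $v=(Tm^2/8e)^{1/3}$ gives (a).

\emph{Part (b).} The function $c_\gamma$ is nondecreasing in both arguments, since outputs can be ignored and extra pulses can be placed at time $T$. Concatenate independent inputs. If the receiver is told the number of steps in each piece, it can subtract the level inherited from earlier pieces. Charging the entropy of these numbers gives
\begin{equation}\label{eq:super}
c_\gamma\Big(\sum_iT_i,\sum_im_i\Big)\ge\sum_i\big[c_\gamma(T_i,m_i)-\ln(m_i+1)\big].
\end{equation}
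Using equal pieces shows that the limit exists and equals $\sup_m[c_\gamma(a\gamma m,m)-\ln(m+1)]/(\gamma m)$. It is finite by (a). Using two pieces gives midpoint concavity, which with monotonicity gives concavity.

\emph{Part (c).} Take an input with $2m$ pulses on $[0,2T]$ and round its times down to multiples of $m^{-2}$. By \eqref{eq:move} this costs at most $8$. Condition on the time $t$ of the $m$th pulse, which has entropy at most $\ln(2Tm^2+1)$. The output is a function of the outputs of two separate staircase channels, of durations $t$ and $2T-t$, and of the number of steps in the first. That number has entropy at most $\ln(m+1)$. Therefore
\[
c_\gamma(2T,2m)\le2\hat c_\gamma(T,m)+K\ln(2+m+T).
\]
The right side is concave in $T$, so it also bounds $\hat c_\gamma(2T,2m)$. Iterating gives $2^{-i}c_\gamma(2^iT,2^im)\le\hat c_\gamma(T,m)+O(\ln(2+m+T))$, uniformly in $i$. Let $i\to\infty$.

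\section{Proof of Theorem~\ref{thm:F}}\label{app:F}
Let $B$ be a two-sided Brownian motion. The process $e^{B(s)-|s|/2}$ is the classical likelihood ratio for a change point \cite{IH}. By Dufresne's identity \cite{Dufresne}, its integral over a half-line has the law of $2/E$, with $E$ a unit exponential variable. Hence, with $E_1,E_2$ independent copies of $E$,
\[
h_0:=\E\ln\int_{\mathbb R}e^{B(s)-|s|/2}\dd s=\E\ln\frac{2(E_1+E_2)}{E_1E_2}=1+\ln2+\gE .
\]

\emph{Lower bound in (b).} Use $m$ independent uniform pulses on $[0,T]$, with $T=a\gamma m$. Given the number $k$ of steps, the ordered step times $t_1<\dots<t_k$ have differential entropy $\ln(T^k/k!)$. To bound the conditional entropy of $t_i$, use the test density on $[0,T]$ proportional to $\exp\{(i-\frac12)t-Y(t)\}$. We have $Z\le i-1$ before $t_i$ and $Z\ge i$ after it. The ratio of the test density at $t$ to its value at $t_i$ is therefore at most
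\[
\exp\{B(t_i)-B(t)-|t-t_i|/2\}.
\]
So the differential entropy of $t_i$ given $(Y,k)$ is at most $h_0$. Since $I(Z;Y\mid X)\le mh(\gamma)$, \eqref{eq:diff} gives
\[
c_\gamma(T,m)\ge\E\big[\ln(T^k/k!)-kh_0\big]-mh(\gamma).
\]
Dividing by $\gamma m$ and using Stirling's formula yields $F_\gamma(a)\ge\ln a+1-h_0-h(\gamma)/\gamma=\ln a-\beta_\gamma$.

\emph{Upper bound in (b).} Divide time into intervals of a fixed length $\ell$. An interval with $u$ pulses has $k\sim\mathrm{Bin}(u,\gamma)$ steps. Given all the step counts, the intervals are separate staircase channels with $\gamma=1$. Hence, for any law $q$ on the nonnegative integers, $I(X;Y)$ is at most the expected sum over intervals of
\[
A(u)=D(\mathrm{Bin}(u,\gamma)\|q)+\E c_1(\ell,k).
\]
Put $\rho=\ell/a$, $q(1)=\rho$, and $q(k)=\rho^{3/2}2^{1-k}$ for $k\ge2$. Let
\[
\lambda=-\ln q(0)=\rho+o(\rho),\qquad\mu=\ln(1/\rho)+c_1(\ell,1)-h(\gamma)/\gamma .
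\]
Direct calculation gives $A(u)\le\lambda+\gamma u\mu$ for $u=0,1$. For $u\ge2$, concavity in $u$ gives $\E\min\{k,3/2\}\le(1-\gamma/4)\gamma u$. Also, $c_1(\ell,k)\le\frac32\ell^{1/3}k$ by Lemma~\ref{lem:stair}(a). Thus
\[
A(u)\le\lambda+\gamma u\big[(1-\gamma/4)\ln(1/\rho)+\ln2+\tfrac32\ell^{1/3}\big],
\]
which is at most $\lambda+\gamma u\mu$ once $a$ is large. Summing over intervals gives $F_\gamma(a)\le\lambda/\rho+\mu$, and so
\begin{equation}\label{eq:limsup}
\limsup_{a\to\infty}\,[F_\gamma(a)-\ln a]\le1+c_1(\ell,1)-\ln\ell-h(\gamma)/\gamma .
\end{equation}
To bound $c_1(\ell,1)$, extend the observation to $[-w,\ell+w]$. As the reference output law, use that of a step placed uniformly on this larger interval. This gives
\[
c_1(\ell,1)\le\ln(\ell+2w)-\E\ln\int_{-w}^we^{B(s)-|s|/2}\dd s .
\]
Substitute this in \eqref{eq:limsup}, and let $\ell\to\infty$ and then $w\to\infty$. The bound tends to $-\beta_\gamma$.

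\emph{Part (a).} Define $\kappa=\sup_{a>0}F_1(a)/a^{1/3}$. Its upper bound is Lemma~\ref{lem:stair}(a), and its lower bound is part (b) at $a=2e^{3+\gE}$. Conditioning on the number $k$ of steps gives $c_\gamma(T,m)\le\ln(m+1)+\E c_1(T,k)$. Lemma~\ref{lem:stair}(b) and the concavity of $k\mapsto kF_1(T/k)$ then give $F_\gamma\le F_1$.

It remains to prove the matching lower limit. Fix $a$, $k$, and $\eta>0$, and take a finitely supported input within one nat of $c_1(ak,k)$. Replace each pulse by $j$ coincident pulses, compress time by the factor $(\gamma j)^2$, and use the channel with parameter $\gamma$. By Brownian scaling, this is equivalent to observing $Z/(\gamma j)$ on the original time scale. As $j\to\infty$ that signal converges in mean square to the original staircase, so the mutual information converges to its original value.

Concatenate independent copies of this piece, each preceded by a pulse-free interval $\eta$ times as long. The receiver estimates the inherited level by the mean slope of the output on that interval, and subtracts it. The pieces become independent channels, each with an additional independent Gaussian offset in its level. The offset costs at most the information that the piece gives about it when $Z$ is known, namely $\frac12\ln(1+1/\eta)$. The mean time per step is $a_j=(1+\eta)a/(\gamma j)^3$, and each piece has $jk$ pulses. Therefore
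\[
\liminf_{j\to\infty}\frac{F_\gamma(a_j)}{a_j^{1/3}}\ge\frac{c_1(ak,k)-1-\frac12\ln(1+1/\eta)}{k\,((1+\eta)a)^{1/3}} .
\]
Since $a_{j+1}/a_j\to1$ and $F_\gamma$ is monotone, the same bound holds for the lower limit along all arguments tending to zero. Let $k\to\infty$, then $\eta\to0$, and take the supremum over $a$.

\section{Proof of Lemma~\ref{lem:frame}}\label{app:frame}
Put $\theta=d/S$ and $\delta=m/S$, so that $m\delta\le1$. Let $Z_t$ be the damage done within the frame before slot $t$. Every wear level $\theta+Z_t/S$ lies in $[\theta,\theta+\delta]$.

\subsection{Frames with $n<S$}
Here $c_\gamma(Jn/S^2,m)=O(1)$ by Lemma~\ref{lem:stair}(a). Let $p=m/n$ and $Q=P_{p,\theta}$. By convexity,
\[
I^{(d)}(X;Y)\le\E\sum_tD(P_{X_t,\theta+Z_t/S}\|Q).
\]
Freezing the wear level at $\theta$ changes a term by $O(\delta)$ if $X_t=1$. It changes a term by $O(\delta^2+\delta p)$ if $X_t=0$, because $\ln(P_{0,\theta}/Q)=O(p)$. The total change is $O(1)$, which proves (a).

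For (b), take $X$ uniform on the words of weight $m$. Its law is at most $n+1$ times the i.i.d.\ Bernoulli($p$) law, so the output law of the frozen channel is at most $(n+1)Q^n$. Using the posterior of the frozen channel as a test law for $X$ given $Y$,
\[
I^{(d)}(X;Y)\ge\E\sum_t\ln\frac{P_{X_t,\theta}(Y_t)}{Q(Y_t)}-\ln(n+1)=nI_\theta(p)-O(\ln S).
\]
Finally, $nI_\theta(p)=nI_{\theta^*}(p)+O(m|\theta-\theta^*|)$.

\subsection{Separating the Pulses from the Wear}
This step and the next hold for every $n\le S^{K_0}$. Define the \emph{idle output} $Y^\circ$ by $Y^\circ_t\sim P_{0,\theta+Z_t/S}$. It shows the damage but not the pulses. Couple it with $Y$ so that the two agree outside the pulse slots. For all $x$ and $y$,
\[
\ln P_{Y|X}(y|x)=\ln P_{Y^\circ|X}(y|x)+\sum_{t:x_t=1}\ln\frac{P_{1,\theta}(y_t)}{P_{0,\theta}(y_t)}+O(m\delta),
\]
because this holds uniformly for each damage path. The sum has mean $mD(\theta)+O(m\delta)$.

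Changing one coordinate from $y_t$ to $y_t'$ multiplies both $P_{Y^\circ|X}(y|x)$ and $P_{Y^\circ}(y)$ by $e^{O(\delta)}P_{0,\theta}(y_t')/P_{0,\theta}(y_t)$. The logarithm of their ratio therefore differs by $O(m\delta)$ between $Y$ and $Y^\circ$. Taking expectations,
\begin{equation}\label{eq:split}
I^{(d)}(X;Y)=mD(\theta)+I(X;Y^\circ)-D(P_Y\|P_{Y^\circ})+O(1).
\end{equation}
The same argument proves \eqref{eq:split} with $(X,Z)$ in place of $X$, for any joint law of pulses and damage.

\subsection{Gaussian Comparison}
If $J\equiv0$, the idle output carries no information and \eqref{eq:gauss} below is trivial. Assume that $J>0$. Let $\vartheta$ have any law on $[\theta,\theta+\delta]$, and let $\vartheta'$ be an independent copy. Taylor expansion shows that one idle output carries information
\[
\frac{1+O(\delta)}4\sum_y\frac{\E(P_{0,\vartheta}(y)-P_{0,\vartheta'}(y))^2}{P_{0,\theta}(y)}
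=\tfrac12(1+O(\delta))J(\theta)\Var\vartheta
\]
about $\vartheta$.

Compare this with $i(s)=I(\vartheta;\sqrt s\,\vartheta+G)$, where $G$ is standard normal. We have $i(s)\le\frac s2\Var\vartheta$. By Pinsker's inequality the posterior mean has variance at most $\delta^2i(s)/2$. The identity $i'(s)=\frac12\mathrm{mmse}(s)$ \cite{GSV} then gives $i(s)=\frac s2(1+O(\delta^2))\Var\vartheta$ for bounded $s$.

So, for every law of $\vartheta$, the information in an idle output lies between the values of $i$ at $s=(1\pm K\delta)J(\theta)$. This is the ``more capable'' ordering of K\"orner and Marton \cite{KM}. It passes to $n$ slots by replacing one slot at a time, since
\[
I(Z;Y^\circ)=I(Z;Y^\circ_{-t})+I(Z_t;Y^\circ_t\mid Y^\circ_{-t}),
\]
where $Y^\circ_{-t}$ omits slot $t$. Gaussian replacements of this kind are familiar from low-rank estimation \cite{KXZ}.

Gaussian mutual information is nondecreasing and concave in the signal-to-noise ratio \cite{GSV}. Multiplying that ratio by $1+\eta$ therefore changes it by at most $|\eta|H(Z)\le|\eta|m\ln(n+1)$. Let $\tilde Y$ be the output of the staircase channel of duration $J(\theta^*)n/S^2$, in which slot $t$ ends at time $J(\theta^*)t/S^2$ and a pulse is placed at the end of its slot. We have shown that, for every law of $Z$ and every $\theta^*$,
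\begin{equation}\label{eq:gauss}
I(Z;Y^\circ)=I(Z;\tilde Y)+O\big((1+m|\theta-\theta^*|)\ln S\big).
\end{equation}
By \eqref{eq:diff}, the same estimate relates $I(X;Y^\circ)$ and $I(X;\tilde Y)$.

\subsection{Frames with $n\ge S$}
Here $nI_\theta(m/n)=mD(\theta)-O(1)$ by \eqref{eq:Ip}. Part (a) follows from \eqref{eq:split} and \eqref{eq:gauss} with $\theta^*=\theta$.

For (b), divide the frame into \emph{cells} with lengths in $[S,2S)$. Draw pulse times from a finitely supported law within one nat of $c_\gamma(J(\theta^*)n/S^2,m)$, and record how many fall in each cell. Then place that many pulses on a uniformly random subset of the cell, independently across cells. This law does not depend on $d$. Each pulse moves by $O(1/S)$ in staircase time, so \eqref{eq:move} gives
\[
I(X;\tilde Y)\ge c_\gamma(J(\theta^*)n/S^2,m)-O(1).
\]
In view of \eqref{eq:split} and \eqref{eq:gauss}, it remains to show that $D(P_Y\|P_{Y^\circ})=O(1)$.

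By convexity we may condition on the numbers of pulses and of damage events in all cells. The cells are then independent. Consider one of length $\ell$ with $u$ pulses and initial wear level $\theta'$. Let $P$ and $P^\circ$ be its actual and idle output laws, and let $Q=P_{0,\theta'}$. Then
\[
D(P\|P^\circ)\le\ln\sum_{y\in\cY^\ell}\frac{P(y)^2}{Q^\ell(y)}+\E_P\ln\frac{Q^\ell}{P^\circ}.
\]

The sum in the first term is an average, over two independent copies of the pulse set and damage path, of a product over slots. If the copies give output laws $P'$ and $P''$ in a slot, the factor there is
\[
1+\sum_{y\in\cY}\frac{(P'(y)-Q(y))(P''(y)-Q(y))}{Q(y)} .
\]
It is $1+O(u^2/S^2)$ if neither copy has a pulse in the slot, $1+O(u/S)$ if exactly one does, and at most a constant $K$ if both do. The number $\nu$ of shared pulse slots is hypergeometric, so $\E K^\nu\le(1+(K-1)u/\ell)^u$ \cite{Hoeffding}. The first term is therefore $O(u^2/S)$.

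In the second term, Jensen's inequality lets us replace $P^\circ$ by the product law along an independent damage path. A slot without a pulse then contributes $O(u^2/S^2)$ in expectation, and a slot with a pulse contributes $O(u/S)$. So this term is also at most $O(u^2/S)$. Summing over cells and using $\sum u^2\le m^2\le S$ completes the proof.

\end{document}
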